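\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pw}{\Pi_{\mathrm{w}}}

\title{Fair Policy Targeting at Fast and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

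\begin{document}
\maketitle

\begin{abstract}
Viviano and Bradic estimate the fairest Pareto optimal treatment rule in a class of VC dimension $v$, with unfairness regret and welfare slack of order $\sqrt{v/n}$. We construct an estimator that keeps this guarantee, extends it to non-convex frontiers, and converges faster when the frontier has few near ties. In an experiment it has no tuning parameter. Under a margin condition with exponent one, its distance from the frontier is of order $((v+\log n)/n)^{2/3}$, and its unfairness regret is of order $n^{-1/2}+(v/n)^{2/3}$. If signed unfairness grows quadratically along the frontier, the regret falls to $n^{-7/12}(\log n)^{1/12}$ for fixed $v$. We prove matching lower bounds, logarithms included. For every margin exponent in $(0,1]$ we determine, up to constants, all attainable pairs of fairness and efficiency guarantees.
\end{abstract}

\noindent{\it Keywords:} Fairness, Treatment Rules, Pareto Frontier, Margin Condition, Minimax Rates.

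\section{Introduction}

A treatment rule that performs well on average can serve two groups very differently. \citet{VB}, henceforth VB, propose to discard the rules that can be improved for both groups and to choose the fairest of the others. Their estimator keeps each rule whose weighted empirical welfare is within a slack $\lambda/\sqrt n$ of the maximum for some weight, and then minimizes empirical unfairness. Their main result (Theorems 4.3 and 4.4 there) bounds its unfairness regret by a multiple of $\sqrt{v/n}$, where $v$ is the VC dimension of the policy class. They also give a lower bound of order $n^{-1/2}$.

That lower bound uses a population in which the treatment has no effect, so that all rules are tied. It says little about populations in which the groups face a real trade-off. In those populations a fixed slack is costly, because an estimator that minimizes unfairness may spend all the welfare it is allowed to spend. Moreover, weighted sums miss part of the frontier when the class is not convex.

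This paper replaces the slack by a test. Half of the sample proposes a challenger for each rule. The other half discards the rule if its challenger is significantly better for both groups. The critical value is explicit, does not involve $v$, and shrinks with the share of people whom the two rules treat differently. We then choose the fairest surviving rule.

We make three contributions. First, without any margin condition, we bound both unfairness regret and distance from the frontier in terms of the near ties of the population at hand. The worst case of this bound is the rate of VB, now relative to the entire frontier. Second, under margin conditions the same estimator attains the faster rates of Table \ref{tab} without knowing the exponents. Third, we show that these rates are sharp. In particular, the $\log n$ in the table is a cost of fairness: an estimator can avoid it only by accepting a polynomially larger unfairness regret.

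\begin{table}[h]\centering\small
\caption{Rates in an experiment, at a fixed confidence level. Here $p=\frac{1+\kappa}{2+\kappa}$ and $q=\frac{\kappa}{2+\kappa}$. The first row compares only with maximizers of weighted welfare. The last row is for fixed $v$ and signed unfairness. The last three rows have matching lower bounds for prediction disparity.}\label{tab}
\begin{tabular}{lll}\toprule
 & Unfairness regret & Pareto gap\\ \midrule
VB & $\sqrt{v/n}$ & $\sqrt{v/n}$\\
No margin condition & $\sqrt{v/n}$ & $\sqrt{v/n}$\\
Margin $\kappa\in(0,1]$ & $n^{-1/2}+(v/n)^p$ & $((v+\log n)/n)^p$\\
Margin $\kappa$ and growth $\theta\in(0,1)$ & $n^{-1/2}(\log n/n)^{q\theta/2}$ & $(\log n/n)^p$\\ \bottomrule
\end{tabular}
\end{table}

Section \ref{sec:2} states the decision problem, Section \ref{sec:3} the estimator, and Section \ref{sec:4} the results. Section \ref{sec:5} concludes. All proofs are in the Appendix.

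\subsection{Related Literature}

We build on work on statistical treatment rules \citep{KT,AW}. For a single objective, fast rates under margin conditions are known in classification \citep{T04,MN} and in policy learning \citep{KT,LC}. The exponent $p$ comes from that literature, and so does the idea of localizing by the diameter of the set of near-optimal rules \citep{K06}. \citet{KZ} use a margin condition for plug-in rules under fairness constraints. Our problem differs because there is a continuum of efficient rules, and the choice among them is made with the data and for a different objective.

The problem and the unfairness measures are those of VB. Later versions of their approach keep a fixed slack. \citet{Kim} allow for interference. \citet{Bian} maximize value over the Pareto set of two fairness criteria; they point out that weighted sums miss non-convex parts of a frontier and use a Tchebycheff scalarization instead. \citet{SL} and \citet{Wegel} give generalization bounds for multi-objective learning. \citet{LM} study inference on a fairness--accuracy frontier under a margin condition, and \citet{LNL} study inference on a secondary metric at an optimal policy. To our knowledge, fast rates for the problem of VB and the joint lower bounds below have not appeared before.

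The test has clear precedents. \citet{Auerbach} test whether one given algorithm can be improved, by finding a candidate on one subsample and evaluating it on another. \citet{TK} invert split-sample comparisons to obtain adaptive confidence sets for the optimizer of a single objective; see also \citet{WRB}. We combine these ideas, with a separate challenger for each rule, and analyze power uniformly along the frontier. Our measure of distance from the frontier is standard in Pareto set identification \citep{Auer}.

\section{Decision Making and Fairness}\label{sec:2}

An observation consists of an outcome $Y$, a treatment $D\in\{0,1\}$, covariates $X\in\mathcal X$, and a sensitive attribute $S\in\{0,1\}$. Its law is $P$. Let $e(x,s)=P(D=1|X=x,S=s)$, $p_s=P(S=s)$, $m_d(x,s)=\E[Y(d)|X=x,S=s]$, and $\tau=m_1-m_0$. The next two assumptions are those of VB and hold throughout.

\begin{ass}[Design]\label{ass:design}
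$Y=Y(D)$ and $Y(d)\perp D\,|\,X,S$. For known $M$ and $\delta>0$, $|Y(d)|\le M$ and $e(X,S),p_1\in[\delta,1-\delta]$.
\end{ass}

\begin{ass}[Policy class]
$\Pi$ is a pointwise measurable class of rules $\pi:\mathcal X\times\{0,1\}\to[0,1]$ with VC (subgraph) dimension at most $v$, where $v\ge1$.\footnote{As is customary, we also take the suprema and data-dependent selections below to be measurable.}
\end{ass}

\subsection{Welfare and the Pareto Gap}

For a rule or a difference of rules $f$, let
\[
W_s(f)=\E[\tau(X,s)f(X,s)\,|\,S=s],\qquad |f|(x)=\max_s|f(x,s)|,\qquad \|f\|=\E|f|(X).
\]
A rule is \emph{blind} if it does not depend on $s$. For blind rules, $W_s(\pi)=\E[g_s(X)\pi(X)]$, where $g_s(x)=P(S=s|X=x)\tau(x,s)/p_s$.

\begin{defn}[Pareto gap]
$\Delta(\pi)=\sup_{\pi'\in\Pi}\min_s W_s(\pi'-\pi)$, and $\Pw=\{\pi\in\Pi:\Delta(\pi)=0\}$.
\end{defn}

The gap is the largest gain that can be given to both groups at once. We assume that the frontier $\Pw$ is not empty. It contains every Pareto optimal rule, and hence every maximizer of $W_\alpha=\alpha W_1+(1-\alpha)W_0$ with $\alpha\in(0,1)$. These maximizers are the benchmark of VB.

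\subsection{Decision Problem}

Let $\Lambda$ be one of the three measures of VB:
\begin{align*}
\text{prediction disparity:}\quad&\C(\pi)=\E[\pi(X,0)|S=0]-\E[\pi(X,1)|S=1],\\
\text{welfare disparity:}\quad&\mathcal D(\pi)=W_0(\pi)-W_1(\pi),\\
\text{incentive compatibility:}\quad&\mathcal I(\pi)=\textstyle\sum_s\E[\tau(X,s)\{\pi(X,1-s)-\pi(X,s)\}|S=s].
\end{align*}
Unfairness is either \emph{signed}, $U=\Lambda$, or \emph{absolute}, $U=|\Lambda|$. The unfairness regret is
\[
\R(\pi)=U(\pi)-\inf_{\pi'\in\Pw}U(\pi').
\]
A rule off the frontier can have negative regret, so a bound on $\R$ is informative only together with a bound on $\Delta$. We always report both.

\begin{exmp}[Why the entire frontier?]
Let $X$ be uniform on three sites, with $P(S=1|X)$ equal to $3/8$, $3/8$ and $3/4$. The planner can treat exactly one site. The three rules have $\C=1/6$, $1/6$ and $-1/3$. Suppose their welfare pairs are $(1/12,0)$, $(0,1/12)$ and $(1/30,1/30)$. The third rule is Pareto optimal and is the fairest, but it loses at least $1/120$ under every weighted sum. With a vanishing slack, the estimator of VB has $\R=1/2$ with probability tending to one. \qed
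\end{exmp}

\section{Fair Targeting: Estimation}\label{sec:3}

We observe $2n$ independent draws from $P$ and split them into two folds of size $n$, with empirical measures $\PP_1$ and $\PP_2$. Nuisance estimates $\hat m_d$ and $\hat e$ come from a separate sample and are treated as fixed. Define the doubly robust scores
\[
\Gamma=\hat m_1-\hat m_0+\frac{D(Y-\hat m_1)}{\hat e}-\frac{(1-D)(Y-\hat m_0)}{1-\hat e},\qquad \psi_s=1\{S=s\}\Gamma .
\]
Then $\PP_k\psi_sf$, with $f$ evaluated at $(X,s)$, estimates $p_sW_s(f)$. The factor $p_s$ does not affect Pareto comparisons. The conditional bias of the score is
\[
\varrho(X,S)=\E[\Gamma|X,S]-\tau=(\hat e-e)\Big\{\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big\}.
\]

\begin{ass}[Nuisances]\label{ass:nuis}
$|\hat m_d|\le M$ and $\hat e\in[\delta,1-\delta]$. For known $b,b'\ge0$ and every measurable $g:\mathcal X\to[0,1]$, we have $\E[|\varrho(X,S)|g(X)]\le b+b'\sqrt{\E g(X)/n}$.
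\end{ass}

\begin{rem}[The values of $b$ and $b'$]\label{rem:b}
In an experiment, take $\hat e=e$ and, for instance, $\hat m_d=0$. Then $b=b'=0$, and no separate sample is needed. If the nuisances have $L_2$ errors of order $n^{-1/4}$, as in VB, the Cauchy--Schwarz inequality gives $b=O(n^{-1/2})$ and $b'=0$. If they have $L_4$ errors of that order, it gives $b=0$ and $b'=O(1)$. Our fast rates therefore do not require nuisance rates faster than $n^{-1/4}$. If the assumption holds only with some probability over the separate sample, its failure probability is added to those below. \qed
\end{rem}

\subsection{Testing for Pareto Optimality}

Fix $\gamma\in(0,1/4]$. Put $L=\log(2/\gamma)$ and $B=2M+2M/\delta$, so that $|\Gamma|\le B$. Using only the first fold, assign to each $\pi\in\Pi$ a \emph{challenger} $\pi^\sharp\in\Pi$ such that
\begin{equation}\label{eq:chal}
\min_s\PP_1\psi_s(\pi^\sharp-\pi)\ \ge\ \frac12\sup_{\pi'\in\Pi}\min_s\PP_1\psi_s(\pi'-\pi)-\frac1n .
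\end{equation}
On the second fold, define the critical value and the estimated frontier
\begin{align}
\cv(f)&=(B\sqrt{2L}+b')\Big(\sqrt{\frac{\PP_2|f|}{n}}+\frac{\sqrt{2L}}{n}\Big)+\frac{BL}{n}+b,\notag\\
\widehat\Pi&=\Big\{\pi\in\Pi:\ \min_s\PP_2\psi_s(\pi^\sharp-\pi)\le\cv(\pi^\sharp-\pi)\Big\}.\label{eq:set}
\end{align}
For $\Lambda=\C,\mathcal D,\mathcal I$, let $\varphi_{s,f}$ be, respectively,
\[
(1-2s)1\{S=s\}f(X,s),\qquad (1-2s)\psi_sf(X,s),\qquad \psi_s\{f(X,1-s)-f(X,s)\}.
\]
Let $\hat p_s=\max\{\delta,\PP_21\{S=s\}\}$ and $\widehat\Lambda(f)=\sum_s\PP_2\varphi_{s,f}/\hat p_s$. Let $\widehat U$ be $\widehat\Lambda$ or $|\widehat\Lambda|$, according to $U$. Our estimator $\hat\pi$ minimizes $\widehat U$ over $\widehat\Pi$ up to an error $1/n$. If $\widehat\Pi$ is empty, $\hat\pi$ is any element of $\Pi$.

\subsection{Optimization}

Put $t=(\PP_1\psi_0\pi-\PP_1\psi_1\pi)/2\in[-B/2,B/2]$. Up to a term free of $\pi'$, the objective in \eqref{eq:chal} is $\min\{\PP_1\psi_0\pi'-t,\PP_1\psi_1\pi'+t\}$. Rounding $t$ to the nearest multiple of $1/n$ loses at most $1/n$, so $O(n)$ challengers serve the whole class.

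Now fix a challenger and a group $s$. For deterministic rules, $\PP_2|\pi^\sharp-\pi|$ has a mixed-integer linear representation in the assignments. The inequality in \eqref{eq:set} is then a convex constraint of second-order cone type. For the linear eligibility rules of VB, $\hat\pi$ is thus obtained from $O(n)$ mixed-integer programs. We make no claim of polynomial running time.

\section{Theoretical Analysis}\label{sec:4}

We assume $n\ge v+L$. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ that depends only on $M,\delta,b'$ and, where they appear, on $A,\beta,\kappa,\theta$. Constants never depend on $n$, $v$, $\gamma$, $b$, or otherwise on $P$ and $\Pi$.

\subsection{Guarantees on the Frontier}

The difficulty of the problem depends on whether very different rules are nearly tied at the frontier. Define
\[
\Pi(r)=\{\pi\in\Pi:\Delta(\pi)\le r\},\qquad \Nb(\pi,r)=\{\pi'\in\Pi:\min_sW_s(\pi'-\pi)\ge-r\},
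\]
\[
\omega(r)=\sup\{\|\pi'-\pi\|:\ \pi\in\Pi(r),\ \pi'\in\Nb(\pi,r)\}.
\]
The function $\omega$ is nondecreasing and at most one. For $x\in[0,1]$, define the increasing function
\[
H(x)=\sqrt{\frac{x\{v\log(\ee/x)+L\}}{n}}+\frac{v\log(\ee n/v)+L}{n}.
\]

\begin{thm}[Estimated frontier]\label{thm:front}
Let Assumption \ref{ass:nuis} hold. Each $\pi\in\Pw$ belongs to $\widehat\Pi$ with probability at least $1-\gamma$. Moreover, there is a constant $K$ such that, if $\eps>0$ satisfies
\begin{equation}\label{eq:fixed}
K\{H(\omega(r))+b\}\le r\quad\text{for all }r\ge\eps,
\end{equation}
then $\widehat\Pi\subseteq\Pi(\eps)$ with probability at least $1-\gamma$.
\end{thm}

The first claim concerns one efficient rule at a time. This is enough for a regret bound, and it is the reason why the critical value needs no complexity term.

\subsection{General Fairness Bounds}

The near-efficient rules can be covered by neighborhoods indexed by their two welfares. The cost of searching among these neighborhoods is measured by
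\[
\Omega_n=\sum_{j\ge0:\ 2^j\le\log_2n}\sqrt{2^j\,\omega(2^{-2^j})}\ \lesssim\ \sqrt{\log n}.
\]

\begin{thm}[Regret bound]\label{thm:gen}
Let Assumption \ref{ass:nuis} hold and let $\eps$ satisfy \eqref{eq:fixed}. With probability at least $1-3\gamma$,
\[
\Delta(\hat\pi)\le\eps,\qquad \R(\hat\pi)\lesssim\eps+\frac{\min\{\sqrt v,\Omega_n\}+\sqrt L}{\sqrt n}.
\]
\end{thm}

The theorem requires neither convexity nor correct specification of $\Pi$. It has three direct consequences.
\begin{enumerate}
\item[(i)] Since $\omega\le1$, one can always take $\eps\lesssim\sqrt{(v+L)/n}+b$. By Remark \ref{rem:b}, this gives the rate of Theorem 4.4 of VB, against the larger benchmark $\Pw$.
\item[(ii)] If $b=0$ and $\omega(r)\to0$ as $r\to0$, one can take $\eps=KH(\omega(KH(1)))$. This is $o(n^{-1/2})$ for fixed $P$, $\Pi$ and $\gamma$.
\item[(iii)] If $b=0$ and $\omega(r)\le Ar^\beta$ with $\beta\in(0,1]$, then $\Omega_n\lesssim1$. Since $H(x)\lesssim\sqrt{xH(0)}+H(0)$, one can take $\eps\lesssim\{(v\log(\ee n/v)+L)/n\}^{1/(2-\beta)}$. The term of order $n^{-1/2}$ in the regret then no longer depends on $v$.
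\end{enumerate}

\subsection{Regret: Margin Conditions and Rate Characterization}

We now derive exact rates. Let $g_\alpha=\alpha g_1+(1-\alpha)g_0$ and $\pi_\alpha=1\{g_\alpha>0\}$. The next assumption imposes, for each weight, the first-best and margin conditions of \citet{KT}.

\begin{ass}[Margin]\label{ass:margin}
The rules in $\Pi$ are blind. On a set of probability one, each $\pi_\alpha$ coincides with a member of $\Pi$. For some $A\ge1$ and $\kappa\in(0,1]$,
\[
P(|g_\alpha(X)|\le u)\le Au^\kappa\quad\text{for all }u>0\text{ and }\alpha\in[0,1].
\]
\end{ass}

Appendix \ref{sec:ext} shows that $\kappa>1$ is impossible when the interests of the groups conflict, and it extends the assumption to rules that use $S$. Under Assumption \ref{ass:margin}, the frontier is the continuous path $\{\pi_\alpha:\alpha\in[0,1]\}$ (Lemma \ref{lem:geom}). Let $\pi^\star=\pi_{\alpha^\star}$ minimize $U$ on this path.

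\begin{ass}[Growth]\label{ass:growth}
For some $\theta\in[0,1]$ and all $\alpha\in[0,1]$, $\|\pi_\alpha-\pi^\star\|\le A\,\R(\pi_\alpha)^\theta$.
\end{ass}

This is vacuous for $\theta=0$. The case $\kappa=1$, $\theta=1/2$ arises when the variables $g_\alpha(X)$ have uniformly bounded densities and $\alpha\mapsto U(\pi_\alpha)$ has a unique, nondegenerate minimum. Put
\[
\beta=\frac{\kappa}{1+\kappa},\qquad p=\frac{1}{2-\beta}=\frac{1+\kappa}{2+\kappa},\qquad q=p\beta=\frac{\kappa}{2+\kappa},\qquad a_n=\frac{v+L+\log n}{n}.
\]

\begin{thm}[Fast rates]\label{thm:fast}
Let Assumptions \ref{ass:nuis} and \ref{ass:margin} hold, and put $\eps_n=a_n^p+b$. With probability at least $1-4\gamma$,
\[
\Delta(\hat\pi)\lesssim\eps_n,\qquad \R(\hat\pi)\lesssim\sqrt{\frac Ln}+\Big(\frac vn\Big)^p+b,
\]
and, if in addition $U$ is signed and Assumption \ref{ass:growth} holds,
\[
\R(\hat\pi)\lesssim\eps_n+\sqrt{\frac{L\,\eps_n^{\beta\theta}}{n}}.
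\]
\end{thm}

The estimator is the same as in Theorem \ref{thm:gen}, and it uses none of $v,A,\kappa,\theta$. To read the result, take $b=0$ and $\kappa=1$, and fix $\gamma$. The sample size that suffices for regret $u$ falls from order $v/u^2$ to order $1/u^2+v/u^{3/2}$. If also $\theta=1/2$ and $v$ is fixed, the regret is of order $n^{-7/12}(\log n)^{1/12}$.

A slack chosen for the worst case does not deliver this Pareto gap.

\begin{exmp}[The slack is spent]
Let $X=(z,T)$ be uniform on $\{-1,1\}\times[0,1)$, with $P(S=1|X)=1/2-z/4$ and $g_\alpha=(\alpha-T)/4$. Let $\Pi$ consist of the rules $1\{T<t_z\}$ with $t_1,t_{-1}\in[0,1]$, and let $U=\C$. Assumption \ref{ass:margin} holds with $\kappa=1$. We have $\C(\pi)=(t_1-t_{-1})/2$ and $W_\alpha(\pi_\alpha-\pi)=\sum_z(t_z-\alpha)^2/16$. Hence $\Delta(\pi)=\C(\pi)^2/8$ by Lemma \ref{lem:geom}.

Consider the estimator of VB with slack $\varsigma=\lambda/\sqrt n\le1/64$. If $\lambda$ is a large constant, then with high probability the estimates of $W_s$ and $\C$ are uniformly within $\varsigma/4$ of the truth. On this event, for a grid weight $\alpha\in[1/4,3/4]$, the thresholds $t_z=\alpha-2z\sqrt\varsigma$ are feasible. The selected rule therefore has $\C\le-2\sqrt\varsigma+\varsigma/2$, and so $\Delta\ge\lambda/(4\sqrt n)$. In contrast, $\Delta(\hat\pi)$ is of order at most $(\log n/n)^{2/3}$. \qed
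\end{exmp}

\subsubsection{Lower Bounds and the Attainable Region}

As in VB, the lower bounds concern blind rules and $U=\C$. They allow any estimator $\pi_n$ based on the $2n$ observations, possibly randomized, whose value is any measurable map $\mathcal X\to[0,1]$. Let $\mathcal P$ be the set of laws that satisfy Assumption \ref{ass:design} with $M=1$, $\delta=1/4$ and $e\equiv1/2$. The first result adds the missing factor $\sqrt v$ to the lower bound of VB, so faster rates do require some condition on $P$.

\begin{thm}[Lower bound without a margin]\label{thm:low0}
Let $\Pi$ be any class of deterministic blind rules with VC dimension $v\ge3$, and let $\gamma\le1/8$. For every $\pi_n$ there is $P\in\mathcal P$ such that, with probability greater than $\gamma$,
\[
\min\{\R(\pi_n),\Delta(\pi_n)\}\gtrsim\sqrt{(v+L)/n}.
\]
\end{thm}

For the other lower bounds, let $\mathcal X=\{1,\dots,v\}\times[0,1)$. Let $\Pi_v$ consist of the rules $\pi(j,t)=1\{t<t_j\}$, with one threshold for each stratum $j$. This is a class of linear eligibility rules with VC dimension $v$. Let $\mathcal P_{\kappa,\theta}$ be the set of $P\in\mathcal P$ that satisfy Assumptions \ref{ass:margin} and \ref{ass:growth} with $\Pi=\Pi_v$ and $A=40$.

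\begin{thm}[Lower bounds with a margin]\label{thm:low}
Fix $\kappa\in(0,1]$, $\theta\in[0,1)$ and $K>0$. There are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$, all $v\ge2$ and every $\pi_n$.
\begin{enumerate}
\item[(a)] For some $P\in\mathcal P_{\kappa,\theta}$, with probability at least $1/4$,
\[
\Delta(\pi_n)>c(\log n/n)^p\quad\text{or}\quad\R(\pi_n)>c(\log n/n)^q .
\]
\item[(b)] For some $P\in\mathcal P_{\kappa,\theta}$, with probability at least $1/4$,
\[
\R(\pi_n)>c\,n^{-1/2}(\log n/n)^{q\theta/2}\quad\text{or}\quad\Delta(\pi_n)>K(\log n/n)^p .
\]
\end{enumerate}
\end{thm}

Thus an estimator that attains one of the two rates in $n$ of Theorem \ref{thm:fast} cannot improve on the other. Without the growth condition we can say more. Call a pair $(u,w)$ \emph{attainable} if some estimator has $\R(\pi_n)\le u$ and $\Delta(\pi_n)\le w$ with probability at least $1-\gamma$ under every $P\in\mathcal P_{\kappa,0}$.

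\begin{thm}[Attainable region]\label{thm:region}
Let $\kappa\in(0,1]$, $v\ge3$ and $\gamma\le1/8$. Consider the conditions
\begin{enumerate}
\item[(A)] $u\ge c\{\sqrt{L/n}+(v/n)^p\}$;
\item[(B)] $w\ge c\{(v+L)/n\}^p$;
\item[(C)] $u\ge c(\log n/n)^q$ or $w\ge c(\log n/n)^p$.
\end{enumerate}
There are $0<c_-<c_+$, depending only on $\kappa$, such that every attainable pair satisfies (A)--(C) with $c=c_-$, and every pair that satisfies (A)--(C) with $c=c_+$ is attainable. The second claim holds for every class of dimension at most $v$ in place of $\Pi_v$.
\end{thm}

If $v+L\ge\log n$, the region has one corner, and $\hat\pi$ is minimax optimal for both criteria. If $v+L$ is much smaller than $\log n$, it has two corners. For $\kappa=1$ and fixed $v$ and $\gamma$, they are
\[
(u,w)\asymp\big(n^{-1/2},\,(\log n/n)^{2/3}\big)\qquad\text{and}\qquad(u,w)\asymp\big((\log n/n)^{1/3},\,n^{-2/3}\big).
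\]
The first is attained by $\hat\pi$. The second is attained by choosing a weight on one fold and maximizing weighted welfare on the other. No intermediate trade-off exists.

\section{Conclusion}\label{sec:5}

Testing each rule against its own challenger yields an estimator of the fairest efficient rule that covers the whole frontier and adapts to its near ties. Under margin conditions it improves the guarantees of VB in both $n$ and $v$, and the improved rates are sharp.

Some questions remain open. Our lower bounds concern prediction disparity, and other measures may allow faster rates. Under the growth condition we prove sharpness in $n$ for $\theta<1$, but we do not settle $\theta=1$ or the dependence on $v$. We have not studied the numerical performance of the method.

\appendix
\numberwithin{equation}{section}

\section{Main Proofs}

Let $\mathcal H$ consist of the five maps $f\mapsto h_f$ given by $\psi_0f$, $\psi_1f$, $\varphi_{0,f}$, $\varphi_{1,f}$ and $|f|$. Each satisfies $h_0=0$ and $|h_f-h_{f'}|\lesssim|f-f'|(X)$. Write $\nu_k=\PP_k-P$. By Assumption \ref{ass:nuis}, whenever $|f|\le1$,
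\begin{equation}\label{eq:bias}
|P\psi_sf-p_sW_s(f)|\le b+b'\sqrt{\|f\|/n}.
\end{equation}
The concentration inequalities used below are in \citet{BLM}, and the testing inequalities are in \citet[Chapter 2]{T09}.

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:max}
Let $h\in\mathcal H$, $k\in\{1,2\}$ and $\mathcal F\subseteq\Pi-\Pi$.
\begin{enumerate}
\item[(i)] Let $E\subseteq\mathcal X$ and $0<x\le y$ satisfy $P(X\in E)\le y$ and $\sup_{\mathcal F}\|f1_E\|\le x$. Then
\[
\E\sup_{f\in\mathcal F}|\nu_k(h_f1_E)|\lesssim\sqrt{\frac{vx\log(\ee y/x)}{n}}+\frac{v\log(\ee y/x)}{n}.
\]
\item[(ii)] Let $\sup_{\mathcal F}\|f\|\le x$ and $Z=\sup_{\mathcal F}|\nu_kh_f|$. For $t>0$, with probability at least $1-\ee^{-t}$, $Z\lesssim\E Z+\sqrt{xt/n}+t/n$.
\end{enumerate}
\end{lem}

\begin{proof}
We use Corollary 5.1 of \citet{CCK}. Suppose a class $\mathcal G$ has an envelope $G\le K_1$. Suppose its $L_2(Q)$ covering numbers at radius $\epsilon\|G\|_{Q,2}$ are at most $(A_0/\epsilon)^V$ for all finitely supported $Q$ and all $\epsilon\le1$, where $A_0\ge\ee$ and $V\ge1$. If $\sup_{\mathcal G}Pg^2\le\sigma^2\le PG^2$, the corollary states that
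\[
\E\sup_{\mathcal G}|\nu_kg|\lesssim\sigma\sqrt{V\ell/n}+K_1V\ell/n,\qquad\ell=\log(A_0\|G\|_{P,2}/\sigma).
\]
Take $\mathcal G=\{h_f1_E\}$ and $G=K_11_E$, with $K_1\lesssim1$ and $P(X\in E)>0$. Apply Theorem 2.6.7 of \citet{VW} to $\Pi$, under the product of $Q(X\in\cdot\,|\,E)$ and the uniform law on $\{0,1\}$. This gives the covering condition with $A_0\lesssim1$ and $V\lesssim v$. The choice $\sigma^2=K_1^2\min\{x,P(X\in E)\}$ proves (i). Part (ii) is Bousquet's inequality, since $|h_f|\lesssim1$ and $Ph_f^2\lesssim x$.
\end{proof}

\begin{lem}\label{lem:cover}
Each fixed $\pi\in\Pw$ belongs to $\widehat\Pi$ with probability at least $1-\gamma$.
\end{lem}

\begin{proof}
Condition on the first fold, so that $f=\pi^\sharp-\pi$ is fixed. Since $\Delta(\pi)=0$, some $s$ has $W_s(f)\le0$. By \eqref{eq:bias} and Bernstein's inequality, with probability at least $1-\gamma/2$,
\[
\PP_2\psi_sf\le(B\sqrt{2L}+b')\sqrt{\|f\|/n}+BL/n+b.
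\]
The lower-tail inequality for variables in $[0,1]$ gives $\PP_2|f|\ge\|f\|-\sqrt{2L\|f\|/n}$ with probability at least $1-\gamma/2$. This implies $\sqrt{\|f\|}\le\sqrt{\PP_2|f|}+\sqrt{2L/n}$. On both events, $\PP_2\psi_sf\le\cv(f)$.
\end{proof}

\begin{lem}\label{lem:master}
There is a constant $c_1\in(0,1)$ with the following property. Suppose that $\eps>0$ satisfies
\begin{equation}\label{eq:L1}
\sqrt{L\omega(r)/n}+L/n+b\le c_1r\quad\text{for all }r\ge\eps,
\end{equation}
and that the following event has probability at least $1-\gamma$:
\begin{equation}\label{eq:L2}
|\nu_kh_{\pi'-\pi}|\le c_1r\quad\text{for all }r\ge\eps,\ \pi\in\Pi(r),\ \pi'\in\Nb(\pi,r),\ h\in\mathcal H,\ k\in\{1,2\}.
\end{equation}
Then $\widehat\Pi\subseteq\Pi(\eps)$ on this event, and the conclusion of Theorem \ref{thm:gen} holds.
\end{lem}

\begin{proof}
\emph{Step 1: rules far from the frontier are discarded.} Work on \eqref{eq:L2}, and let $f=\pi'-\pi$ be as there. Then $\|f\|\le\omega(r)$ and $\PP_2|f|\le\omega(r)+c_1r$. By \eqref{eq:bias} and \eqref{eq:L1}, each term in the next display is $\lesssim c_1r$. We can thus fix $c_1$ so that
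\begin{equation}\label{eq:small}
\max\big\{|\PP_k\psi_sf-p_sW_s(f)|,\ \cv(f),\ 1/n\big\}\le\delta r/32 .
\end{equation}
Suppose $r=\Delta(\pi)\ge\eps$. Choose $\pi^+\in\Pi$ with $\min_sW_s(\pi^+-\pi)\ge r/2$. Then $\pi^+\in\Nb(\pi,r)$, so $\min_s\PP_1\psi_s(\pi^+-\pi)\ge15\delta r/32$. By \eqref{eq:chal},
\begin{equation}\label{eq:good}
\min_s\PP_1\psi_s(\pi^\sharp-\pi)\ge13\delta r/64 .
\end{equation}
We claim that $\pi^\sharp\in\Nb(\pi,r)$. Otherwise $r'=\max_sW_s(\pi-\pi^\sharp)>r$, with $\pi\in\Pi(r')$ and $\pi^\sharp\in\Nb(\pi,r')$. For the maximizing $s$, \eqref{eq:small} at radius $r'$ gives $\PP_1\psi_s(\pi^\sharp-\pi)\le-\delta r'+\delta r'/32<0$. This contradicts \eqref{eq:good}. Hence \eqref{eq:small} applies to $\pi^\sharp-\pi$ at radius $r$ on both folds, and
\[
\min_s\PP_2\psi_s(\pi^\sharp-\pi)\ge9\delta r/64>\cv(\pi^\sharp-\pi).
\]
So $\pi\notin\widehat\Pi$.

\emph{Step 2: reduction to an empirical process.} Let $\Err(f)=|\widehat\Lambda(f)-\Lambda(f)|$. By Hoeffding's inequality, $\max_s|\hat p_s-p_s|\lesssim\sqrt{L/n}$ with probability at least $1-\gamma/2$. On that event, Assumption \ref{ass:nuis} gives, for all $|f|\le1$,
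\begin{equation}\label{eq:err}
\Err(f)\lesssim\max_s|\nu_2\varphi_{s,f}|+\sqrt{L\|f\|/n}+b .
\end{equation}
Fix $\pi^\star\in\Pw$ with $\R(\pi^\star)\le1/n$. By Lemma \ref{lem:cover}, $\pi^\star\in\widehat\Pi$ with probability at least $1-\gamma$. In that case Step 1 gives
\[
\R(\hat\pi)\le2\sup_{\pi\in\Pi(\eps)}\Err(\pi)+2/n .
\]
It remains to bound $\sup_{\Pi(\eps)}|\nu_2\varphi_{s,\pi}|$ for both $s$, outside a further event of probability $\gamma/2$.

Lemma \ref{lem:max}(i) with $x=y=1$, applied to $\pi-\pi^\star$, gives $\E\sup_\Pi|\nu_2\varphi_{s,\pi}|\lesssim\sqrt{v/n}$. The bounded differences inequality adds a term $\lesssim\sqrt{L/n}$. This settles the case $\sqrt v\le\Omega_n$. The case $\eps\ge1/2$ is trivial because $U$ is bounded.

\emph{Step 3: chaining along the frontier.} In the remaining case, let $J\ge1$ be the first index with $2^{-2^J}\le\eps$. Since $\eps\ge1/n$ by \eqref{eq:L1}, we have $2^{J-1}<\log_2n$. Put $r_j=2^{-2^j}$ for $0\le j<J$, and $r_J=\eps$.

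For each $j\le J$, cover $[-2M,2M]^2$ by disjoint squares of side $r_j$. Group the rules in $\Pi(\eps)$ by the square that contains $(W_0(\pi),W_1(\pi))$, and choose one representative from each group. Let $\pi_{(j)}$ represent $\pi$. There are $\lesssim2^{2^{j+1}}$ representatives at level $j$. Since $\pi\in\Pi(r_j)$ and $\pi_{(j)}\in\Nb(\pi,r_j)$, we have $\|\pi_{(j)}-\pi\|\le\omega(r_j)$.

On \eqref{eq:L2}, $|\nu_2\varphi_{s,\pi_{(J)}-\pi}|\le\eps$. For $j<J$, the differences $\pi_{(j+1)}-\pi_{(j)}$ have norm at most $2\omega(r_j)$, and the logarithm of their number is $\lesssim2^j$. The map $f\mapsto\varphi_{s,f}$ is linear, so Bernstein's maximal inequality for finite classes yields
\[
\E\sup_{\pi\in\Pi(\eps)}|\nu_2\varphi_{s,\pi_{(J)}}|\lesssim\frac1{\sqrt n}+\sum_{j<J}\Big(\sqrt{\frac{2^j\omega(r_j)}{n}}+\frac{2^j}{n}\Big)\lesssim\frac{1+\Omega_n}{\sqrt n}.
\]
The bounded differences inequality again adds $\lesssim\sqrt{L/n}$. The failure probabilities sum to at most $3\gamma$.
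\end{proof}

Under Assumption \ref{ass:margin}, write $\Reg_\alpha(\pi)=W_\alpha(\pi_\alpha-\pi)=\E[|g_\alpha||\pi-\pi_\alpha|]$ and $\Ball_\alpha(r)=\{\pi\in\Pi:\Reg_\alpha(\pi)\le r\}$.

\begin{lem}\label{lem:geom}
Let Assumption \ref{ass:margin} hold, and let $\pi:\mathcal X\to[0,1]$ be measurable.
\begin{enumerate}
\item[(i)] $\|\pi-\pi_\alpha\|\le(A+1)\Reg_\alpha(\pi)^\beta$, and $\alpha\mapsto\pi_\alpha$ is continuous in $\|\cdot\|$.
\item[(ii)] $\Delta(\pi)=\min_\alpha\Reg_\alpha(\pi)$, and some minimizer satisfies $\min_sW_s(\pi_\alpha-\pi)=\Delta(\pi)$.
\item[(iii)] Up to null sets, $\Pw=\{\pi_\alpha:\alpha\in[0,1]\}$. If $\pi\in\Pi(r)$, then $\pi\in\Nb(\pi,r)\subseteq\Ball_\alpha(2r)$ for some $\alpha$. In particular, $\omega(r)\lesssim r^\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
For each $u>0$, $\|\pi-\pi_\alpha\|\le Au^\kappa+\Reg_\alpha(\pi)/u$. Take $u=\Reg_\alpha(\pi)^{1/(1+\kappa)}$, or let $u\to0$ if this is zero. Continuity follows from $\|\pi_\alpha-\pi_{\alpha'}\|\le P(|g_\alpha|\le4M|\alpha-\alpha'|/\delta)$. This proves (i).

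For every $\alpha$ and $\pi'$, $\min_sW_s(\pi'-\pi)\le W_\alpha(\pi'-\pi)\le\Reg_\alpha(\pi)$. Hence $\Delta(\pi)\le\Reg_\alpha(\pi)$. For the converse, consider the continuous function $F(\alpha)=W_0(\pi_\alpha-\pi)-W_1(\pi_\alpha-\pi)$. Take $\alpha=0$ if $F(0)\le0$. Otherwise take $\alpha=1$ if $F(1)\ge0$, and a zero of $F$ if not. In each case $\Reg_\alpha(\pi)=\min_sW_s(\pi_\alpha-\pi)\le\Delta(\pi)$. This proves (ii).

With this $\alpha$, each $\pi'\in\Nb(\pi,r)$ has $\Reg_\alpha(\pi')\le\Delta(\pi)+r$. Part (iii) now follows from (i) and (ii).
\end{proof}

The next lemma avoids the factor $\log(n/v)$ by splitting the covariate space according to the size of $|g_\alpha|$.

\begin{lem}\label{lem:peel}
Let Assumption \ref{ass:margin} hold, and fix $K_0\ge1$ and $c>0$. There is a constant $K$, depending also on $K_0$ and $c$, with the following property. Let $\mathcal A\subset[0,1]$ have between $1$ and $n+1$ elements. Put $a=(v+L+\log|\mathcal A|)/n$, and let $\eps\ge Ka^p$. With probability at least $1-\gamma$,
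\[
|\nu_kh_{\pi'-\pi}|\le cr\quad\text{for all }\alpha\in\mathcal A,\ r\ge\eps,\ \pi,\pi'\in\Ball_\alpha(K_0r),\ h\in\mathcal H,\ k\in\{1,2\}.
\]
\end{lem}

\begin{proof}
Fix $\alpha,h,k$, and let $Z(\rho)$ be the supremum of $|\nu_kh_f|$ over $f\in\Ball_\alpha(\rho)-\Ball_\alpha(\rho)$. We first show that
\begin{equation}\label{eq:EZ}
\E Z(\rho)\lesssim\sqrt{v\rho^\beta/n}+(v/n)\log^2(\ee+1/\rho).
\end{equation}
For $\rho\ge1$, use Lemma \ref{lem:max}(i) with $x=y=1$. For $\rho<1$, put $\eta=\rho^{1/(1+\kappa)}$, so that $\eta^\kappa=\rho/\eta=\rho^\beta$. Partition $\mathcal X$ into
\[
E_0=\{|g_\alpha|\le\eta\},\qquad E_i=\{2^{i-1}\eta<|g_\alpha|\le2^i\eta\},\quad1\le i\le I,
\]
where $I\lesssim\log(\ee/\rho)$. Each $f$ above has $\E[|g_\alpha||f|]\le2\rho$. Together with the margin condition, this gives, for all $i\ge0$,
\[
\|f1_{E_i}\|\le4A2^{-i}\rho^\beta,\qquad P(X\in E_i)\le4A2^i\rho^\beta .
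\]
By Lemma \ref{lem:max}(i), the set $E_i$ contributes $\lesssim\sqrt{(i+1)2^{-i}v\rho^\beta/n}+(i+1)v/n$. Summing over $i$ proves \eqref{eq:EZ}.

Now let $r_j=2^j\eps$ for $j\ge0$. Apply Lemma \ref{lem:max}(ii) to $Z(2K_0r_j)$, with $t=L+\log|\mathcal A|+j+3$ and with $x\lesssim r_j^\beta$ from Lemma \ref{lem:geom}(i). By a union bound, with probability at least $1-\gamma$, for all $\alpha,h,k,j$,
\[
\frac{Z(2K_0r_j)}{r_j}\lesssim\sqrt{\frac{(1+j)a}{r_j^{2-\beta}}}+\frac{(1+j)a\log^2(\ee+1/\eps)}{r_j}\le\frac1{\sqrt K}+\frac{a^{1-p}\log^2(\ee+a^{-p})}{K}.
\]
Here we used $1+j\le2^j$, $p(2-\beta)=1$ and $K\ge1$. Since $a\le2$ and $p\le2/3$, the right side is $\lesssim K^{-1/2}$. Take $K$ large, and note that $\Ball_\alpha(K_0r)\subseteq\Ball_\alpha(2K_0r_j)$ for $r\in[r_j,2r_j]$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:front} and \ref{thm:gen}}

By Lemmas \ref{lem:cover} and \ref{lem:master}, it suffices to verify \eqref{eq:L1} and \eqref{eq:L2}. The first follows from \eqref{eq:fixed} if $K\ge1/c_1$.

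For the second, let $x_j=2^{-j}$ for $0\le j\le\lceil\log_2(n/v)\rceil$. Apply Lemma \ref{lem:max} to $\{f\in\Pi-\Pi:\|f\|\le x_j\}$, with $E=\mathcal X$, $y=1$ and $t=L+j+3$. Note that $j\lesssim\log(\ee/x_j)\lesssim\log(\ee n/v)$. Hence, with probability at least $1-\gamma$, we have $|\nu_kh_f|\lesssim H(x_j)$ on each of these classes, for all $h$ and $k$.

Given $f$, take the smallest $x_j\ge\|f\|$. Either $x_j\le2\|f\|$ or $x_j\le v/n$, and in both cases $H(x_j)\le2H(\|f\|)$. So $|\nu_kh_f|\lesssim H(\|f\|)$ for all $f\in\Pi-\Pi$. The differences in \eqref{eq:L2} have $\|f\|\le\omega(r)$. Thus \eqref{eq:fixed} implies \eqref{eq:L2} when $K$ is large. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

Let $\eps=K\eps_n$ for a large constant $K$. We may assume $\eps\le1$, since otherwise the claims are trivial. As $\omega(r)\lesssim r^\beta$ and $L/n\le a_n$, condition \eqref{eq:L1} holds.

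Apply Lemma \ref{lem:peel} with $\mathcal A=\{0,1/n,\dots,1\}$, $K_0=2+8M$ and $c=c_1$. The map $\alpha\mapsto\Reg_\alpha(\pi)$ is $8M$-Lipschitz. For $r\ge\eps\ge1/n$, each $\Ball_\alpha(2r)$ therefore lies in $\Ball_{\alpha'}(K_0r)$ for some $\alpha'\in\mathcal A$. Hence, with probability at least $1-\gamma$,
\begin{equation}\label{eq:allalpha}
|\nu_kh_{\pi'-\pi}|\le c_1r\quad\text{for all }\alpha\in[0,1],\ r\ge\eps,\ \pi,\pi'\in\Ball_\alpha(2r),\ h,\ k.
\end{equation}
By Lemma \ref{lem:geom}(iii), this implies \eqref{eq:L2}, and also $\Omega_n\lesssim1$. Lemma \ref{lem:master} gives $\Delta(\hat\pi)\le\eps$ and $\R(\hat\pi)\lesssim\eps+\sqrt{L/n}$ with probability at least $1-3\gamma$. Since $p>1/2$, we have $\{(L+\log n)/n\}^p\lesssim\sqrt{L/n}$. This proves the first two bounds.

Now let $U$ be signed and let Assumption \ref{ass:growth} hold. Work on the same event, taking $\pi^\star=\pi_{\alpha^\star}$ in Lemma \ref{lem:master}. Let $\hat\alpha$ be the weight that Lemma \ref{lem:geom}(ii) assigns to $\hat\pi$. Then $\pi_{\hat\alpha}\in\Nb(\hat\pi,\eps)$ and $\|\hat\pi-\pi_{\hat\alpha}\|\lesssim\eps^\beta$. Since $\widehat\Lambda(\hat\pi-\pi^\star)\le1/n$,
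\begin{equation}\label{eq:split}
\R(\hat\pi)\le\Err(\hat\pi-\pi_{\hat\alpha})+\Err(\pi_{\hat\alpha}-\pi^\star)+1/n .
\end{equation}
The first term is $\lesssim\eps$ by \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:err}.

For the second term, note that $\sqrt{L/n}\le a_n^q\le\eps^\beta$ and $|\Lambda(f)|\lesssim\|f\|$. The regret bound already proved thus gives $\R(\pi_{\hat\alpha})\lesssim\eps^\beta$. By Assumption \ref{ass:growth}, $\hat\alpha$ belongs to $\mathcal J=\{\alpha:\|\pi_\alpha-\pi^\star\|\le\rho\}$ for a nonrandom $\rho\lesssim\eps^{\beta\theta}$.

For each $x$, the map $\alpha\mapsto\pi_\alpha(x)$ is monotone. The sets $\{\pi_\alpha\ne\pi^\star\}$ therefore increase as $\alpha$ moves away from $\alpha^\star$ on either side. So all the differences $\pi_\alpha-\pi^\star$ with $\alpha\in\mathcal J$ vanish outside one set $E$ of probability at most $2\rho$. The class $\{\pi_\alpha\}$ has VC dimension at most two, because the $g_\alpha$ lie in a space of dimension two. Apply Lemma \ref{lem:max} to this class with $x=y=2\rho$, and use \eqref{eq:err}. Outside a further event of probability $\gamma$,
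\[
\sup_{\alpha\in\mathcal J}\Err(\pi_\alpha-\pi^\star)\lesssim\sqrt{L\rho/n}+L/n+b .
\]
Substituting in \eqref{eq:split} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low0}}\label{sec:cube}

All our lower bounds use the following laws. Fix a law for $X$ and functions $\zeta,g_0,g_1$ with $\E\zeta=0$, $|\zeta|\le1/2$ and $|g_s|\le1/4$. Let $P(S=1|X)=(1-\zeta)/2$, and let $D$ be an independent fair coin. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $g_0/(1+\zeta)$ if $S=0$ and $g_1/(1-\zeta)$ if $S=1$. This law is in $\mathcal P$, and
\[
W_s(\pi)=\E[g_s\pi],\qquad\C(\pi)=2\E[\zeta\pi].
\]
Given $X$, the triple $(S,D,Y)$ takes six values. Their probabilities are affine in $(\zeta,g_0,g_1)$ and at least $1/32$. Two such laws with the same marginal for $X$ therefore satisfy
\begin{equation}\label{eq:chi}
\KL(P,P')\le\chi^2(P,P')\lesssim\E[(\zeta-\zeta')^2+(g_0-g_0')^2+(g_1-g_1')^2].
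\end{equation}
By the Bretagnolle--Huber inequality, every test between two sample laws has an error probability of at least $\ee^{-\KL}/4$ under one of them. For $\gamma\le1/8$, this exceeds $\gamma$ whenever $\KL<L/4$.

We treat all $\kappa\in[0,1]$ at once; the theorem is the case $\kappa=0$. Let $m=\lfloor(v-1)/2\rfloor\ge v/4$ and $\eta=c\{(v+L)/n\}^{1/(2+\kappa)}$, where $c\le1/4$ is small. Take $2m+1$ shattered points $x_0$ and $x_i^\pm$, $1\le i\le m$. Spread mass $\mu=\eta^\kappa/2$ evenly over the $x_i^\pm$, and put the rest on $x_0$. For $\sigma\in\{-1,1\}^m$, set
\[
g_0=g_1=-\zeta=\pm\sigma_i\eta\ \text{ at }x_i^\pm,\qquad g_0=g_1=1/4,\quad\zeta=0\ \text{ at }x_0 .
\]
For $\kappa>0$, Assumption \ref{ass:margin} holds with $A=4$. On the support, the only efficient rule is $\pi^\sigma=1\{g_0>0\}$. Let $\ell(\pi,\sigma)\in[0,1]$ be the average of $|\pi-\pi^\sigma|$ over the points $x_i^\pm$. Every $\pi$ satisfies
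\[
\Delta(\pi)\ge\mu\eta\,\ell(\pi,\sigma),\qquad\R(\pi)=2\mu\eta\,\ell(\pi,\sigma).
\]

Suppose $L\le v$. By \eqref{eq:chi}, two sample laws that differ in one $\sigma_i$ have $\KL\lesssim n\mu\eta^2/m\lesssim c^2$. For small $c$, their total variation distance is at most $1/4$. Flipping $\sigma_i$ replaces the average loss on pair $i$ by one minus that loss. Under the uniform prior on $\sigma$, it follows that $\E\ell(\pi_n,\sigma)\ge3/8$. So for some $\sigma$, $\ell\ge1/4$ with probability at least $1/6>\gamma$.

Suppose $L>v$. The sample laws for $\sigma$ and $-\sigma$ have $\KL\lesssim c^2L$, which is below $L/4$ for small $c$. Also $\ell(\pi,\sigma)+\ell(\pi,-\sigma)=1$. So under one of the two laws, $\ell\ge1/2$ with probability greater than $\gamma$.

In both cases, for some $\sigma$ and with probability greater than $\gamma$,
\begin{equation}\label{eq:cube}
\min\{\R(\pi_n),\Delta(\pi_n)\}\ge\mu\eta/4\gtrsim\{(v+L)/n\}^{(1+\kappa)/(2+\kappa)} .
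\end{equation}
\qed

\subsection{Proof of Theorem \ref{thm:low}}

The construction hides a small dip in unfairness at one of many places on the frontier. Put
\[
N=\lceil n^{q(1-\theta)/4}\rceil,\qquad d=(c_0\log n/n)^q,\qquad\eta=d^{1/\kappa}/2,\qquad\rho=d^\theta/4,
\]
where $c_0>0$ is fixed below. For large $n$, we have $10Nd\le\rho\le1/4$, and hence $2\eta\le d\le1/(10N)$.

\emph{The laws.} Let $X=(z,T)$ be uniform on two strata, labeled $z=\pm1$. Cut the range $[0,1)$ of $T$ into consecutive intervals, closed on the left and open on the right, in this order:
\begin{itemize}
\item cells $1,\dots,N$, each of length $d$;
\item a middle block of length $\rho$;
\item cells $N+1,\dots,2N$, each of length $d$;
\item a last block, whose length is at least $1/2$.
\end{itemize}
Let $t\in[0,1)$ be the relative position of $T$ in its interval. Put $y_i=(i-1)/(5N)$ and $y_{N+i}=4/5+y_i$ for $1\le i\le N$. For $k\in\{0,\dots,2N\}$, let $\sigma_i=-1$ if $i=k$ and $\sigma_i=1$ otherwise. For $|\xi|\le1/2$, define $P_{k,\xi}$ as follows:
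\[
\begin{array}{lll}
\text{on cell }i:&y(X)=y_i+\eta(t+1\{z=-\sigma_i\}),&\zeta=z/2;\\
\text{on the middle block:}&y(X)=(2+t)/5,&\zeta=\xi.
\end{array}
\]
On these intervals set $g_0=-y/4$ and $g_1=(1-y)/4$, so that $g_\alpha=(\alpha-y)/4$. On the last block set $g_0=g_1=-1/4$, and let $\zeta$ be the constant that makes $\E\zeta=0$. Its absolute value is at most $2|\xi|\rho$.

\emph{The margin condition.} In each stratum, $y$ is increasing and right-continuous in $T$, so $\pi_\alpha\in\Pi_v$. On cell $i$, $y$ is uniform on $[y_i,y_i+2\eta)$. These ranges are separated by at least $1/(10N)$.

Consider an interval of values of $y$ of length $\ell\le1$, and recall that $d=(2\eta)^\kappa$. If $\ell\le2\eta$, the cells give it mass at most $\ell(2\eta)^{\kappa-1}\le\ell^\kappa$. Otherwise they give it mass at most $d(5N\ell+2)\le3\ell^\kappa$. The middle block adds at most $5\rho\ell\le2\ell^\kappa$. Taking $\ell=8u$ gives $P(|g_\alpha|\le u)\le40u^\kappa$ for $u\le1/8$. For larger $u$ this bound is trivial.

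\emph{The growth condition.} Given $\xi_0\in[0,1/2]$, let $P_k=P_{k,\xi_0}$ for $1\le k\le N$ and $P_k=P_{k,-\xi_0}$ for $k>N$. Let $\mu(\pi)=\E[\pi1\{\text{middle block}\}]$. The rule $\pi_\alpha$ treats at most one cell partially. If it treats mass $x$ of that cell $i$, then
\[
\C(\pi_\alpha)=2\xi\mu(\pi_\alpha)+\sigma_i\min\{x,d-x\},
\]
and the last term is absent if there is no such cell. Under $P_k$, the first term is at its minimum for $\alpha\in[y_k,y_k+2\eta]$. So the fairest efficient rule is $\pi^\star_k=\pi_{y_k+\eta}$, and
\begin{equation}\label{eq:Ustar}
\C(\pi_k^\star)=-d/2-2\xi_0\rho\,1\{k>N\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:dip}
\R(\pi_\alpha)=\|\pi_\alpha-\pi_k^\star\|\ \text{ if }\alpha\in[y_k,y_k+2\eta],\qquad\R(\pi_\alpha)\ge d/2\ \text{ otherwise}.
\end{equation}
For all $\alpha$, $\|\pi_\alpha-\pi^\star_k\|\le2\rho\le(d/2)^\theta$. Hence $P_k\in\mathcal P_{\kappa,\theta}$ for $1\le k\le2N$.

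\emph{Divergences.} By \eqref{eq:chi}, $\chi^2(P_{k,\xi},P_{0,\xi})\lesssim\eta^2d\le d^{1/q}=c_0\log n/n$. We fix $c_0$ so small that
\begin{equation}\label{eq:info}
2n\,\chi^2(P_{k,\xi},P_{0,\xi})\le\tfrac12\log N .
\end{equation}

\emph{Part (a).} Take $\xi_0=0$. Suppose that a rule $\pi$ has $\R(\pi)\le d/4$ and $41\Delta(\pi)^\beta\le d/16$ under $P_k$. By Lemma \ref{lem:geom}, $\|\pi-\pi_\alpha\|\le d/16$ for some $\alpha$. As $|2\zeta|\le1$, we get $\R(\pi_\alpha)\le5d/16$. Then \eqref{eq:dip} gives $\|\pi-\pi_k^\star\|\le3d/8$.

The treated shares $\E\pi_k^\star$ are at least $d$ apart, and the law of $X$ does not depend on $k$. So $k$ is recovered as the index whose share is closest to $\E\pi$. By Fano's inequality and \eqref{eq:info}, every estimator of $k$ errs, under some $P_k$, with probability at least
\[
1-\frac{\frac12\log N+\log2}{\log(2N)},
\]
which exceeds $1/4$ for large $n$. Since $d\asymp(\log n/n)^q$ and $d^{1/\beta}\asymp(\log n/n)^p$, part (a) follows.

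\emph{Part (b).} Take $\xi_0=c'/\sqrt{n\rho}$ for a small $c'>0$, and let $w=K(\log n/n)^p$. Suppose that $\Delta(\pi)\le w$ under $P_k$, and choose $\alpha$ with $\Reg_\alpha(\pi)\le w$.

On the last block, and on all cells but at most one, $|g_\alpha|\ge1/(80N)$ and $\pi_\alpha$ contributes zero to $\C$. The total contribution of $\pi$ on these sets is thus at least $-80Nw$. The remaining cell contributes at least $-d/2$. So $\C(\pi)\ge2\xi\mu(\pi)-d/2-80Nw$, and by \eqref{eq:Ustar},
\begin{equation}\label{eq:side}
\R(\pi)+80Nw\ge\begin{cases}2\xi_0\,\mu(\pi)&\text{if }k\le N,\\ 2\xi_0\{\rho-\mu(\pi)\}&\text{if }k>N.\end{cases}
\end{equation}

Let $Q_+$ and $Q_-$ be the averages of $P_k^{2n}$ over $k\le N$ and over $k>N$. The functions $dP_{k,\xi}/dP_{0,\xi}-1$ have mean zero and disjoint supports. Expanding the square and using \eqref{eq:info},
\[
\chi^2(Q_\pm,P_{0,\pm\xi_0}^{2n})\le\frac1N\max_k\{1+\chi^2(P_{k,\pm\xi_0},P_{0,\pm\xi_0})\}^{2n}\le N^{-1/2}.
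\]
By \eqref{eq:chi}, $\KL(P_{0,\xi_0}^{2n},P_{0,-\xi_0}^{2n})\lesssim n\rho\xi_0^2=c'^2$. For small $c'$ and large $n$, the total variation distance between $Q_+$ and $Q_-$ is therefore at most $1/2$.

Consider the test that declares $k>N$ when $\mu(\pi_n)\ge\rho/2$. Under some $P_k$ it errs with probability at least $1/4$. When it errs, \eqref{eq:side} shows that $\Delta(\pi_n)>w$ or $\R(\pi_n)\ge\xi_0\rho-80Nw$. Finally, $\xi_0\rho\asymp n^{-1/2}(\log n/n)^{q\theta/2}$. Since $p=(1+q)/2$, the ratio $Nw/(\xi_0\rho)$ is of order $n^{-q(1-\theta)/4}$ times a power of $\log n$, so it tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:region}}

\emph{Necessity.} For $\Pi=\Pi_v$, the laws of Section \ref{sec:cube} belong to $\mathcal P_{\kappa,0}$. So \eqref{eq:cube} gives (B) and $u\gtrsim(v/n)^p$. Condition (C) follows from Theorem \ref{thm:low}(a) when $n\ge n_0$, and from (B), with a smaller constant, when $n<n_0$.

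It remains to show that $u\gtrsim\sqrt{L/n}$. Let $T$ be uniform in a single stratum, with $g_\alpha=(\alpha-T)/4$ and
\[
\zeta=\pm\eta\,(1\{T\ge1/2\}-1\{T<1/2\}),\qquad\eta=c\sqrt{L/n}.
\]
Both laws are in $\mathcal P_{\kappa,0}$, and their sample laws have $\KL<L/4$ for small $c$. The smallest unfairness on the frontier is $-\eta$ under the first law and $0$ under the second. The unfairness of any rule changes sign between the two, so its two regrets sum to $\eta$. Under one of the laws, therefore, $\R(\pi_n)\ge\eta/2$ with probability greater than $\gamma$.

\emph{Sufficiency.} The propensity score is known, so we take $b=b'=0$. We apply our bounds with $\gamma/4$ in place of $\gamma$. This at most doubles $L$, and if $n\ge v+L$ then fails, the claim is trivial for large $c_+$.

If $w\ge c_+(\log n/n)^p$, then (A), (B) and Theorem \ref{thm:fast} show that $\hat\pi$ attains $(u,w)$. Otherwise, (B) gives $v+L<\log n$ and (C) gives $u\ge c_+(\log n/n)^q$. It then suffices to construct $\tilde\pi$ such that, with probability at least $1-3\gamma$,
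\begin{equation}\label{eq:refit}
\Delta(\tilde\pi)\lesssim\{(v+L)/n\}^p,\qquad\R(\tilde\pi)\lesssim a_n^q .
\end{equation}

For $t\in[0,1]$, let $\hat\pi_{k,t}$ maximize $\PP_k\{t\psi_1+(1-t)\psi_0\}\pi$ over $\Pi$ up to $1/n$. The population objective is $c_tW_{\alpha(t)}$, where $c_t=tp_1+(1-t)p_0\ge\delta$ and $\alpha(t)=tp_1/c_t$ ranges over $[0,1]$. Let $\widehat U_1$ be the version of $\widehat U$ computed on the first fold. Let $\hat t$ minimize $\widehat U_1(\hat\pi_{1,t})$ up to $1/n$, and put $\tilde\pi=\hat\pi_{2,\hat t}$.

We may assume $c_1<\delta/2$. Work on \eqref{eq:allalpha}, with $\eps=Ka_n^p$ and $K$ large. If $r=\Reg_{\alpha(t)}(\hat\pi_{1,t})\ge\eps$, comparison with $\pi_{\alpha(t)}$ gives $-1/n\le-\delta r+c_1r$, which is impossible. By Lemma \ref{lem:geom}(i), $\sup_t\|\hat\pi_{1,t}-\pi_{\alpha(t)}\|\lesssim a_n^q$. As in Step 2 of Lemma \ref{lem:master}, $\sup_\Pi|\widehat U_1-U|\lesssim\sqrt{(v+L)/n}\lesssim a_n^q$ with probability at least $1-\gamma$. The choice of $\hat t$ now gives $\R(\pi_{\alpha(\hat t)})\lesssim a_n^q$.

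Finally, condition on the first fold and apply Lemma \ref{lem:peel} on the second, with $\mathcal A=\{\alpha(\hat t)\}$. The same comparison gives $\Reg_{\alpha(\hat t)}(\tilde\pi)\lesssim\{(v+L)/n\}^p$ with probability at least $1-\gamma$. By Lemma \ref{lem:geom}, this bounds $\Delta(\tilde\pi)$ and gives $\|\tilde\pi-\pi_{\alpha(\hat t)}\|\lesssim a_n^q$. This proves \eqref{eq:refit}. \qed

\section{Extensions and Mathematical Details}\label{sec:ext}

\subsection{The range of the margin exponent}

If $g_0(x)g_1(x)<0$, the set $\{\alpha\in[0,1]:|g_\alpha(x)|\le u\}$ has length at least $\min\{1,u\delta/(4M)\}$. Integrating the margin inequality over $\alpha$ gives $uP(g_0g_1<0)\lesssim u^\kappa$ for small $u$. For $\kappa>1$, this forces $P(g_0g_1<0)=0$. The range $\kappa\le1$ therefore covers all margin conditions of this form under which the groups disagree about whom to treat.

\subsection{Gains for one group only}

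The gap $\Delta$ counts only gains that both groups can share. In general one cannot also rule out large gains for one group that leave the other unharmed. In the notation of Section \ref{sec:cube}, let $X$ be uniform on $\{1,2\}$ and $\Pi=\{0,1\{x=1\}\}$. Let $\zeta(1)=-\zeta(2)=1/2$, $g_0(1)=1/4$, $g_1(1)=\pm\eta$ and $g_s(2)=0$. With the plus sign, the null rule forgoes a gain of $1/8$ for group $0$ that harms no one. With the minus sign, the other rule has $\R=1/2$. For fixed $n$, the two laws become indistinguishable as $\eta\to0$.

Such a guarantee is available if the planner excludes extreme weights. Fix $\epsilon\in(0,1/2]$. In \eqref{eq:chal} and \eqref{eq:set}, replace $\psi_s$ by $(1-\epsilon)\psi_s+\epsilon\psi_{1-s}$. In the definitions of $\Delta$, $\Pw$ and $\omega$, replace $W_s$ by $(1-\epsilon)p_sW_s+\epsilon p_{1-s}W_{1-s}$, and change $g_s$ in the same way. The proofs of Theorems \ref{thm:front}--\ref{thm:fast} use only that the two criteria are linear, with bounded scores that satisfy \eqref{eq:bias}. They therefore apply with $1$ in place of the factor $p_s$ in that inequality.

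A rule with modified gap at most $\eps$ cannot be improved by more than $\eps/(\epsilon\delta)$ for one group without harming the other. Assumption \ref{ass:margin} then involves only interior weights of the original welfares. For $\C$ and $\mathcal D$, this version also covers rules that use the sensitive attribute, by including $S$ among the covariates.

\end{document}
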